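# The exact range of prior belief for consistent learning of Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure learned with the Bayesian Dirichlet equivalence uniform (BDeu) score is known to depend strongly on the equivalent sample size (ESS). This paper determines which values of the ESS recover the true structure. We first replace Ueno's two asymptotic formulas for log-BDeu by one formula that holds for every ESS and every dataset, with error below 0.226 per nonempty cell. For positive faithful distributions, we then obtain a necessary and sufficient condition for consistency. For generic parameters and an incomplete true graph, the successful values run from $e^{-\lambda n}$ to $\kappa\sqrt{n\log n}$, where $n$ is the sample size. The constants $\lambda,\kappa$ and the fluctuations of both endpoints are explicit. We also show that the NIP-BIC score raises the upper endpoint by the factor $\sqrt2$ only, and that maximizing BDeu over the ESS is consistent unless the true distribution is uniform.

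## 1 Introduction

BDeu (Buntine, 1991; Heckerman *et al.*, 1995) is the standard marginal likelihood score for discrete Bayesian networks. Its one free parameter is the ESS $\alpha$, the weight given to a uniform prior belief. For fixed $\alpha$ and a positive distribution, the score is consistent (Haughton, 1988; Chickering, 2002). On a given dataset, however, the learned structure can change drastically with $\alpha$.

Steck and Jaakkola (2002) studied the limit $\alpha\to0$ for fixed data. Silander, Kontkanen and Myllymäki (2007) obtained graphs ranging from empty to complete by varying $\alpha$, and suggested maximizing the score over $\alpha$. Steck (2008) analyzed the case $\alpha\gg n$. He observed that mixing a skewed distribution with the uniform one creates dependence that neither has alone. That mechanism underlies our upper threshold.

Ueno (2010) derived an asymptotic formula for log-BDeu that retains $\alpha$, and suggested that consistency holds up to $\alpha$ of order $n/\log n$. Ueno (2011) added a second formula for small hyperparameters and proposed NIP-BIC as a robust score. These formulas have no explicit error bounds, and they fail when cells are empty. To our knowledge, the exact range of $\alpha$ that gives consistent learning has not been determined.

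This paper proves an expansion with no restriction on $\alpha$, $n$ or the counts (Theorem 2). We use it to locate the whole set of successful values of $\alpha$ (Theorem 3, the main result). One consequence is that a sequence $\alpha_n$ is consistent for all positive faithful distributions if and only if
$$\alpha_n\ge e^{-o(n)}\quad\text{and}\quad \alpha_n=o\big(\sqrt{n\log n}\big).$$
We then determine how robust the two proposed remedies are: NIP-BIC (Theorem 4) and maximization over the ESS (Theorem 5).

## 2 Learning Bayesian networks

Let $x_1,\dots,x_N$ be discrete variables with $r_i\ge2$ states and joint state space $\mathcal X$. The number $N\ge2$ is fixed. In a directed acyclic graph $g$, the parent set $\Pi_i$ of $x_i$ has $q_i$ configurations, and the number of parameters is $d(g)=\sum_iq_i(r_i-1)$. For a function $h$ on $\mathcal X$, let $h_{ijk}$ be its sum over $\{\Pi_i=j,\ x_i=k\}$, and let $h_{ij}=\sum_kh_{ijk}$. We write $u$ for the uniform distribution, $H$ for entropy, and $H_0=H(u)=\sum_i\log r_i$. Logarithms are natural.

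Given $n$ observations with counts $n_{ijk}$, put $\alpha_{ijk}=\alpha/(r_iq_i)$ and $\alpha_{ij}=\alpha/q_i$. Then log-BDeu is
$$S_\alpha(g)=\sum_{i,j}\Big[\log\Gamma(\alpha_{ij})-\sum_k\log\Gamma(\alpha_{ijk})\Big]+\sum_{i,j}\Big[\sum_k\log\Gamma(\alpha_{ijk}+n_{ijk})-\log\Gamma(\alpha_{ij}+n_{ij})\Big].\tag{1}$$
Following Ueno, we call the two sums the prior term and the likelihood term. The log-posterior term and the maximum log-likelihood are
$$L_\alpha(g)=\sum_{i,j,k}(\alpha_{ijk}+n_{ijk})\log\frac{\alpha_{ijk}+n_{ijk}}{\alpha_{ij}+n_{ij}},\qquad \Lambda(g)=\sum_{i,j,k}n_{ijk}\log\frac{n_{ijk}}{n_{ij}}.$$

Let $\mathcal M_g$ be the set of positive distributions that factorize according to $g$. For a positive distribution $\nu$, put $\nu_g=\prod_i\nu(x_i\mid\Pi_i)$ and
$$D_g(\nu)=\min_{\mu\in\mathcal M_g}\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu\|\nu_g)=-H(\nu)-\sum_{i,j,k}\nu_{ijk}\log\frac{\nu_{ijk}}{\nu_{ij}}.\tag{2}$$

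A distribution $p$ is *faithful* to $g^*$ if its conditional independences are exactly those implied by $g^*$. We abbreviate $d^*=d(g^*)$, $D_*=D_{g^*}$ and $\mathcal M_*=\mathcal M_{g^*}$. We use two published facts.

- Markov equivalent structures have the same $\mathcal M_g$, $d(g)$ and $S_\alpha(g)$ (Heckerman *et al.*, 1995; Chickering, 1995).
- If every independence implied by $g$ is implied by $g^*$, then $g$ is obtained from $g^*$ by arc additions and equivalence-preserving arc reversals (Chickering, 2002, Theorem 4).

Hence, if $p$ is positive and faithful to $g^*$, each $g$ not equivalent to $g^*$ is of one of two kinds. It is *underfitted* if $D_g(p)>0$. Otherwise it is *overfitted*, and then $\mathcal M_*\subset\mathcal M_g$ and $d(g)>d^*$.

## 3 Previous works

The result that we improve is the following, as stated by its author.

**Theorem 1** (Ueno, 2011, Corollary 2). *Let $n$ be large. If $\alpha\ge r_iq_i$ for all $i$, then*
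$$S_\alpha(g)=\alpha H_0+L_\alpha(g)-\frac12\sum_{i,j,k}\frac{r_i-1}{r_i}\log\Big(1+\frac{n_{ijk}}{\alpha_{ijk}}\Big)+O(1).\tag{3}$$
*If $\alpha<r_iq_i$ for all $i$, then*
$$S_\alpha(g)=L_\alpha(g)-\frac12\sum_{i,j,k}\frac{r_i-1}{r_i}\log\frac{n_{ijk}}{2\pi\alpha_{ijk}^2}+O(1).\tag{4}$$

These formulas implicitly require cell frequencies bounded away from zero. For one binary variable with counts $(n,0)$, formula (4) is undefined, and the error of (3) grows like $\frac14\log n$ (Section 6).

In a discussion of small ESS, Ueno (2010) used the penalty in (3) to propose
$$\frac{r_iq_in}{e^n-1}<\alpha<\frac{r_iq_in}{\log n-1}\tag{5}$$
as a sufficient condition for strong consistency. We will see that neither end is valid in general.

Suzuki (2017) and Scutari (2018) showed that BDeu can prefer superfluous parents on deterministic or sparse data. Finite-sample bounds on Dirichlet marginal likelihoods have been used for coding (Hutter, 2013) and for pruning parent sets (Correia *et al.*, 2020). These works address different questions from the dependence of the admissible ESS on $n$.

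## 4 Asymptotic analysis of BDeu

### 4.1 Analysis of prior and likelihood terms

Both terms of (1) can be handled by one form of Stirling's formula that remains accurate near zero. Shifting the argument of the square root is the idea of Gosper's approximation to the factorial. We choose the shift $1/4$ because it makes the remainder monotone. Put
$$\phi(x)=\log\frac{x^2}{x+1/4},\qquad\delta=\frac12\log\frac\pi2<0.226.$$

**Lemma 1.** *For all $x>0$,*
$$\log\Gamma(x)=x\log x-x-\tfrac12\phi(x)+\tfrac12\log2\pi+\rho(x),$$
*where $0\le\rho'(x)\le1/(8x^2)$, $\rho(0+)=-\delta$ and $\rho(\infty)=0$.*

*Proof.* Binet's formula (Whittaker and Watson, 1927, §12.31) states that
$$\log\Gamma(x)=(x-\tfrac12)\log x-x+\tfrac12\log2\pi+\int_0^\infty\Big(\frac12-\frac1y+\frac1{e^y-1}\Big)\frac{e^{-xy}}y\,dy.$$
Also $\log(1+\frac1{4x})=\int_0^\infty(1-e^{-y/4})e^{-xy}y^{-1}dy$. Hence $\rho'(x)=\int_0^\infty\gamma(y)e^{-xy}dy$, where
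$$\gamma(y)=\tfrac12(1-e^{-y/4})-\Big(\frac12-\frac1y+\frac1{e^y-1}\Big).$$
The last bracket equals $\frac12\coth\frac y2-\frac1y\ge0$, so $\gamma(y)\le y/8$.

The inequality $\gamma\ge0$ is equivalent to $2(e^y-1-y)\ge y(e^{3y/4}-e^{-y/4})$. Comparing coefficients of $y^{m+1}$, it suffices that
$$(m+1)\big(3^m-(-1)^m\big)\le2\cdot4^m\qquad(m\ge1).$$
This holds for $m=1,2$. For $m\ge3$, the sequence $(m+1)(3^m+1)/4^m$ decreases from $7/4$. The two limits follow from $x\Gamma(x)\to1$ as $x\to0$ and from Stirling's formula. □

Thus, for any positive $a_1,\dots,a_r$ with sum $a$,
$$\sum_k\log\Gamma(a_k)-\log\Gamma(a)=\sum_ka_k\log\frac{a_k}a-\frac12\Big[\sum_k\phi(a_k)-\phi(a)\Big]+\frac{r-1}2\log2\pi+\sum_k\rho(a_k)-\rho(a).\tag{6}$$
No distinction between hyperparameters above and below 1 is needed.

### 4.2 Analysis of BDeu

Let $\omega(a,m)=\phi(a+m)-\phi(a)$.

**Theorem 2.** *For every structure, every dataset and every $\alpha>0$,*
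$$S_\alpha(g)=\alpha H_0+L_\alpha(g)-\frac12\sum_{i,j}\Big[\sum_k\omega(\alpha_{ijk},n_{ijk})-\omega(\alpha_{ij},n_{ij})\Big]+R,\tag{7}$$
*where*
$$-\delta\,\#\{(i,j):n_{ij}>0\}\le R\le\delta\,\#\{(i,j,k):n_{ijk}>0\}.$$

*Proof.* Apply (6) to both terms of (1). The multiples of $\log2\pi$ cancel, and $-\sum_{i,j,k}\alpha_{ijk}\log(\alpha_{ijk}/\alpha_{ij})=\alpha H_0$. This gives (7) with
$$R=\sum_{i,j,k}\big[\rho(\alpha_{ijk}+n_{ijk})-\rho(\alpha_{ijk})\big]-\sum_{i,j}\big[\rho(\alpha_{ij}+n_{ij})-\rho(\alpha_{ij})\big].$$
Each bracket lies in $[0,\delta]$ and vanishes when its count is zero. □

Define the exact penalty $T_\alpha(g)=\alpha H_0+L_\alpha(g)-S_\alpha(g)$ and the decreasing function
$$\ell(\alpha)=\tfrac12\log(1+n/\alpha)+\tfrac12\log(1+1/\alpha).$$

**Corollary 1.** *(i) If every state in $\mathcal X$ has relative frequency at least $c_0>0$, then $T_\alpha(g)=d(g)\ell(\alpha)+O(1)$, uniformly in $n$ and $\alpha>0$.*

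*(ii) For all data and all $\alpha\ge1$, $|T_\alpha(g)|\le C\log(1+n/\alpha)$, where $C$ depends only on $\mathcal X$.*

*Proof.* We have
$$\omega(a,m)=\log\Big(1+\frac ma\Big)+\log\Big(1+\frac1{4a}\Big)-\log\Big(1+\frac1{4(a+m)}\Big).$$
In (i), $\alpha/|\mathcal X|\le a\le\alpha$ and $\max(1,c_0n)\le m\le n$. Every $\omega$ in (7) is therefore $2\ell(\alpha)+O(1)$.

For (ii), $T_\alpha(g)$ is a signed sum of increments of $\phi/2-\rho$ over intervals $[a,a+m]$. The derivative of this function is $O(1/x)$ for $x\ge1/|\mathcal X|$. Finally, $\log(1+m/a)\le|\mathcal X|\log(1+n/\alpha)$. □

Part (i) recovers both (3) and (4) for frequencies bounded away from zero. When some cells have probability zero, the ESS enters the coefficient of $\log n$.

**Corollary 2.** *Fix $\alpha$, and draw the data independently from any distribution $p$. Put*
$$e(g)=\#\{(i,j,k):p_{ijk}>0\}-\#\{(i,j):p_{ij}>0\},\qquad\zeta(g)=\sum_{i,j,k:\ p_{ij}>0,\ p_{ijk}=0}\frac1{r_iq_i}.$$
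*Then, almost surely, $S_\alpha(g)=\Lambda(g)-\big(\tfrac12e(g)+\alpha\zeta(g)\big)\log n+O(1)$.*

*Proof.* Counts with positive probability are eventually of order $n$, and give $\omega=\log n+O(1)$. The other counts give $\omega=0$. In $L_\alpha(g)$, a cell with $p_{ijk}>0$ contributes $n_{ijk}\log(n_{ijk}/n_{ij})+O(1)$. A cell with $p_{ij}>0=p_{ijk}$ contributes $-\alpha_{ijk}\log n+O(1)$. The remaining cells contribute $O(1)$. □

### 4.3 Analysis of the smoothed distribution

From here through Section 5, the data are independent draws from a positive distribution $p$ faithful to $g^*$. The positive constants $c,C$ depend only on $p$ and may change from line to line. We use $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. With $\hat p$ the empirical distribution, put
$$Z=\sqrt n(\hat p-p),\qquad t=\frac\alpha{n+\alpha},\qquad\tau=1-t,\qquad p_t=\tau p+tu,\qquad\tilde p=\tau\hat p+tu.$$
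By the central limit theorem, $Z$ converges in law to a nondegenerate Gaussian vector on the space of functions with sum zero.

By (2), $L_\alpha(g)=-(n+\alpha)[H(\tilde p)+D_g(\tilde p)]$. Therefore
$$\Delta(g):=S_\alpha(g)-S_\alpha(g^*)=(n+\alpha)\big[D_*(\tilde p)-D_g(\tilde p)\big]-T_\alpha(g)+T_\alpha(g^*).\tag{8}$$
We need to know how far smoothing moves $p$ away from $\mathcal M_*$.

Order the variables topologically for $g^*$, and let $W_i$ be the set of predecessors of $x_i$ that are not its parents. Call $p$ *skewed* if, for some $i$ and $j$, both $p(x_i\mid\Pi_i=j)$ and $p(W_i\mid\Pi_i=j)$ are nonuniform. Otherwise call it *balanced*. For a single arc, this distinction appears in Steck (2008, Proposition 1). If $g^*$ is not complete, balance imposes a nontrivial polynomial equation on the parameters, so almost all parameter values are skewed.

Let $F(\nu)$ be the vector of all the quadratic forms
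$$\nu(k,w,j)\,\nu(j)-\nu(k,j)\,\nu(w,j),$$
where $i$ varies and $(k,w,j)$ ranges over the values of $(x_i,W_i,\Pi_i)$. A positive distribution $\nu$ lies in $\mathcal M_*$ exactly when $F(\nu)=0$.

**Lemma 2.** *We have $D_*(\nu)\ge c|F(\nu)|^2$. Moreover, $F(p_t)=t\tau F_0$ for a fixed vector $F_0$, and $F_0\neq0$ exactly when $p$ is skewed.*

*Proof.* The map $F$ is Lipschitz on the simplex and vanishes at $\nu_{g^*}$. The first claim therefore follows from Pinsker's inequality. Under both $p$ and $u$, the variable $x_i$ is independent of $W_i$ given $\Pi_i$. Expanding an entry of $F(p_t)$ thus gives
$$t\tau\,p(j)u(j)\,\big(p(k\mid j)-u(k)\big)\big(p(w\mid j)-u(w)\big).\qquad\square$$

In particular, balance means that the whole segment from $p$ to $u$ lies in $\mathcal M_*$, so it does not depend on the ordering. Since $\tilde p=p_t+\tau Z/\sqrt n$ and $F$ is quadratic,
$$F(\tilde p)=t\tau F_0+\frac\tau{\sqrt n}F'(p_t)Z+\frac{\tau^2}nF(Z).\tag{9}$$

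Next we expand $D_g$ near $p$. For $g$ with $p\in\mathcal M_g$, define an operator on $L^2(p)$ by
$$P_gf=\sum_i\big(E[f\mid x_i,\Pi_i]-E[f\mid\Pi_i]\big).$$

**Lemma 3.** *Let $h$ have sum zero and tend to zero. For every $g$,*
$$D_g(p+h)=D_g(p)+\langle h,\log(p/p_g)\rangle+O(|h|^2).$$
*If $g$ is overfitted, then $J_g=P_g-P_{g^*}$ is an orthogonal projection, and*
$$D_*(p+h)-D_g(p+h)=\tfrac12\|h\|_g^2+O(|h|^3),\qquad\text{where }\ \|h\|_g=\|J_g(h/p)\|_{L^2(p)}.$$

*Proof.* The first claim follows by differentiating (2).

Suppose $p\in\mathcal M_g$. Each summand of $P_g$ is an orthogonal projection. A function in the range of the $i$th summand has conditional mean zero given all predecessors of $x_i$ in a topological order of $g$. The ranges are therefore mutually orthogonal, and $P_g$ is an orthogonal projection.

The constant and linear terms of $D_g(p+h)$ vanish. By (2), its quadratic term is
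$$\frac12\Big[\sum_x\frac{h(x)^2}{p(x)}-\sum_{i,j,k}\frac{h_{ijk}^2}{p_{ijk}}+\sum_{i,j}\frac{h_{ij}^2}{p_{ij}}\Big]=\frac12\Big[\|h/p\|_{L^2(p)}^2-\|P_g(h/p)\|_{L^2(p)}^2\Big].$$
For overfitted $g$ we have $D_*\ge D_g$. Both projections annihilate constants, so $\|P_{g^*}f\|\le\|P_gf\|$ for all $f$. Their ranges are thus nested, and the claims follow. □

### 4.4 Analysis of the learned structure

We study the random set
$$A_n=\{\alpha>0:\text{ every maximizer of }S_\alpha\text{ is equivalent to }g^*\}.$$

Its lower end is described by
$$\lambda=\min_{d(g)<d^*}\frac{D_g(p)}{d^*-d(g)}>0,\qquad V_n=\min_{g\text{ attaining }\lambda}\frac{\langle Z,\log(p/p_g)\rangle}{d^*-d(g)}.$$

For the upper end, let $g$ be overfitted, and put $\xi_g=J_g(u/p)$ and $b(g)=E_p\xi_g^2=\|u-p\|_g^2$. Explicitly,
$$b(g)=B(g)-B(g^*),\qquad B(g)=\sum_{i,j,k}\frac1{r_i^2q_i^2\,p_{ijk}}-\sum_{i,j}\frac1{q_i^2\,p_{ij}}.$$
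For skewed $p$, define
$$\kappa=\min_{g\text{ overfitted},\ b(g)>0}\sqrt{\frac{d(g)-d^*}{2b(g)}},\qquad U_n=\min_{g\text{ attaining }\kappa}\frac{-\langle Z,\xi_g\rangle}{b(g)}.$$
The first minimum is over a nonempty set. Indeed, let $\bar g$ be a complete graph, so that $D_{\bar g}=0$. Lemmas 2 and 3 give $\frac12b(\bar g)t^2+O(t^3)=D_*(p_t)\ge ct^2\tau^2$, and so $b(\bar g)>0$.

Finally, put
$$\alpha_n^-(y)=\exp\big(-\lambda n-(V_n+y)\sqrt n\big),\qquad\alpha_n^+(y)=\kappa\sqrt{n\log n}+(U_n+y)\sqrt n.$$
If $g^*$ has no arcs, we set $\lambda=\infty$ and read $\alpha_n^-$ as the excluded endpoint $0$.

**Theorem 3.** *Let $p$ be positive and faithful to $g^*$, and let $\varepsilon>0$.*

*(a) If $p$ is skewed, then almost surely, for all large $n$,*
$$[\alpha_n^-(-\varepsilon),\,\alpha_n^+(-\varepsilon)]\ \subset\ A_n\ \subset\ [\alpha_n^-(\varepsilon),\,\alpha_n^+(\varepsilon)].$$

*(b) If $p$ is balanced, then almost surely, for all large $n$,*
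$$[\alpha_n^-(-\varepsilon),\,ne^{-C(1+|Z|^2)}]\ \subset\ A_n\ \subset\ [\alpha_n^-(\varepsilon),\,\infty).$$

*(c) If $p$ is balanced and $g^*$ is not complete, then for every $\eta>0$,*
$$\liminf_n\Pr\big(A_n\cap[\eta n,\infty)=\emptyset\big)>0.$$

*Proof.* By the law of the iterated logarithm, almost surely $|Z|\le(\log n)^{1/5}$ for all large $n$. We assume this bound, so Corollary 1(i) applies. All estimates are uniform over the stated ranges of $\alpha$.

*Step 1: underfitted structures.* Let $g$ be underfitted. By continuity, there is $\eta_0\in(0,1)$ such that $D_g(\tilde p)-D_*(\tilde p)\ge c$ for $\alpha\le\eta_0n$ and large $n$. By (8), $\Delta(g)\le-cn+O(\log n)<0$ on $[1,\eta_0n]$.

For $\alpha\le1$, we have $\tilde p=p+Z/\sqrt n+O(1/n)$ and $\ell(\alpha)=\log(1/\alpha)+O(\log n)$. Lemma 3 gives
$$\Delta(g)=(d^*-d(g))\log\frac1\alpha-nD_g(p)-\sqrt n\,\langle Z,\log(p/p_g)\rangle+O(\log n).$$
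Suppose $\alpha_n^-(-\varepsilon)\le\alpha\le1$. If $g$ attains $\lambda$, this expression is at most $-\varepsilon\sqrt n+O(\log n)$. For every other underfitted $g$, it is at most $-cn$. Thus all underfitted structures lose to $g^*$ on $[\alpha_n^-(-\varepsilon),\eta_0n]$.

If instead $\alpha<\alpha_n^-(\varepsilon)$, a structure attaining $V_n$ has $\Delta(g)\ge\varepsilon\sqrt n-O(\log n)>0$. Hence $\alpha\notin A_n$.

*Step 2: skewed $p$ and large ESS.* Let $\alpha\ge K\sqrt{n\log n}$, where $K\ge\kappa+1$ is a constant. For large $n$ we have $t\ge\frac K2\sqrt{(\log n)/n}$. By (9),
$$|F(\tilde p)|\ge\tau\big(t|F_0|-C|Z|/\sqrt n\big)\ge\tfrac12t\tau|F_0|.$$
Note that $n+\alpha=n/\tau$ and $1+n/\alpha=1/t$. Lemma 2 and Corollary 1(ii) therefore give
$$\Delta(\bar g)\ge cn\tau t^2-C\log(1/t),$$
with $c,C$ independent of $K$.

If $t\le\frac12$, the right side is at least $(cK^2/8-C)\log n$. We fix $K$ so that this is positive. If $t\ge\frac12$, then $\log(1/t)\le2\tau$, and the right side is at least $\tau(cn/4-2C)>0$. Hence $\alpha\notin A_n$ in both cases.

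*Step 3: skewed $p$ and $\alpha\le K\sqrt{n\log n}$.* Let $g$ be overfitted. Write $m_g=d(g)-d^*$, $s=\alpha/\sqrt n$ and $v=u-p$. Then $\tilde p-p=\tau(Z+sv)/\sqrt n$, and $\tau=1-O(\sqrt{(\log n)/n})$. By (8) and Lemma 3,
$$\Delta(g)=\Theta_g(s)+O(1),\qquad\Theta_g(s)=\tfrac12\|Z+sv\|_g^2-m_g\,\ell(s\sqrt n).$$
Because $J_g$ is an orthogonal projection,
$$\|Z+sv\|_g^2=b(g)s^2+2s\langle Z,\xi_g\rangle+\|Z\|_g^2.\tag{10}$$
Put $s_\pm=\kappa\sqrt{\log n}+U_n\pm\varepsilon$. We have $U_n=O(|Z|)$, $|Z|^2=o(\sqrt{\log n})$, and $\ell(s_\pm\sqrt n)=\frac14\log n+O(\log\log n)$. Hence
$$\Theta_g(s_\pm)=\Big(\frac{b(g)\kappa^2}2-\frac{m_g}4\Big)\log n+\kappa\sqrt{\log n}\,\Big(b(g)(U_n\pm\varepsilon)+\langle Z,\xi_g\rangle\Big)+o(\sqrt{\log n}).\tag{11}$$

If $g$ does not attain $\kappa$, the coefficient of $\log n$ is negative and the other terms are $o(\log n)$. If $g$ attains $\kappa$, that coefficient is zero, and the second bracket at $s_-$ is at most $-b(g)\varepsilon$. In both cases $\Theta_g(s_-)\to-\infty$.

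Since (10) is convex in $s$ and $\ell$ is decreasing, every $0<s\le s_-$ satisfies
$$\Theta_g(s)\le\max\big\{\tfrac12\|Z\|_g^2-m_g\ell(s_-\sqrt n),\ \Theta_g(s_-)\big\}\to-\infty.$$
Thus all overfitted structures lose to $g^*$ on $(0,\alpha_n^+(-\varepsilon)]$.

Now let $g$ attain $U_n$. By (11), $\Theta_g(s_+)=(\kappa b(g)\varepsilon+o(1))\sqrt{\log n}\to\infty$. The function (10) is increasing for $s\ge s_+$, and so is $\Theta_g$. Hence $\Delta(g)>0$ on $[\alpha_n^+(\varepsilon),K\sqrt{n\log n}]$. Together with Steps 1 and 2, this proves (a).

*Step 4: balanced $p$.* Now $p_t\in\mathcal M_*$, so
$$D_*(\tilde p)\le\mathrm{KL}(\tilde p\|p_t)\le\sum_x\frac{(\tilde p(x)-p_t(x))^2}{p_t(x)}\le\frac{C\tau^2|Z|^2}n.$$
Every overfitted $g$ therefore has $\Delta(g)\le C(1+|Z|^2)-\ell(\alpha)$. Since $\ell(\alpha)>\frac12\log(n/\alpha)$, this is negative for $\alpha\le ne^{-2C(1+|Z|^2)}$. Enlarge $C$ so that $e^{-2C}\le\eta_0$. Step 1 then gives (b).

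*Step 5: proof of (c).* Some $W_i$ is nonempty. Choose values $k\ne k'$ of $x_i$ and $w\ne w'$ of $W_i$. Fix all the other variables, and let $j$ be the resulting value of $\Pi_i$. Among the four states so obtained, let $h=1$ at $(k,w)$ and $(k',w')$, and $h=-1$ at $(k,w')$ and $(k',w)$. Let $h=0$ elsewhere.

The marginals $h(j)$, $h(k,j)$ and $h(w,j)$ vanish. The $(k,w,j)$ entry of $F'(p_t)h$ is therefore $p_t(j)\ge c$.

For fixed $M$, the event $E_M=\{|Z-Mh|\le1\}$ has positive limiting probability. If $M$ is large, then on $E_M$ equation (9) gives $|F(\tilde p)|\ge c\tau M/\sqrt n$ for all $\alpha$ and all large $n$. For $\alpha\ge\eta n$ we also have $\log(1/t)\le\tau/t\le\tau(1+1/\eta)$. By Lemma 2 and Corollary 1(ii),
$$\Delta(\bar g)\ge\tau\big(cM^2-C(1+1/\eta)\big).$$
For large $M$, this is positive for all $\alpha\ge\eta n$ simultaneously. □

Call a deterministic sequence $\alpha_n$ *consistent* for $p$ if $\Pr(\alpha_n\in A_n)\to1$.

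**Corollary 3.** *Suppose that $g^*$ is not complete. Then $\alpha_n$ is consistent for $p$ if and only if*
$$\frac{\lambda n+\log\alpha_n}{\sqrt n}\to\infty\qquad\text{and}\qquad\begin{cases}\kappa\sqrt{\log n}-\alpha_n/\sqrt n\to\infty&\text{if $p$ is skewed},\\ \alpha_n/n\to0&\text{if $p$ is balanced}.\end{cases}$$
*If $g^*$ is complete, then $p$ is balanced, these conditions are sufficient, and the first is necessary.*

*Proof.* Sufficiency follows from Theorem 3 because $Z$, $U_n$ and $V_n$ are bounded in probability.

Each of $U_n$ and $V_n$ converges in law to a minimum of finitely many centered Gaussian variables. Their variances are $1/b(g)$ and $\mathrm{Var}_p(\log(p/p_g))/(d^*-d(g))^2$, respectively. The latter is positive because $p\ne p_g$. For each $y$, the events $\{U_n<-y-1\}$ and $\{V_n<-y-1\}$ thus have positive limiting probability.

If one of the two quantities required to diverge stays below $y$ along a subsequence, Theorem 3 with $\varepsilon=1$ gives failure on the corresponding event. In the balanced case, necessity of $\alpha_n/n\to0$ is part (c). □

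Theorem 3 also gives the shape of the transition. Suppose that $p$ is skewed and $\kappa$ is attained by a single equivalence class $g$. With $\Phi$ the standard normal distribution function,
$$\Pr\big(\kappa\sqrt{n\log n}+y\sqrt n\in A_n\big)\to\Phi\big(-y\sqrt{b(g)}\big).$$

Both $n^{2/3}$ and $e^{-n/2}$ eventually satisfy (5). Yet the first fails almost surely for every skewed $p$, and the second fails almost surely whenever $\lambda<1/2$. The upper end of (5) overlooks the log-posterior term, which rewards an overfitted structure by about $b(g)\alpha^2/(2n)$.

## 5 Robust learning for prior belief

The constants $\lambda$ and $\kappa$ are unknown to the user. We first identify the choices of ESS that are safe whatever their values.

**Corollary 4.** *A sequence $\alpha_n$ is consistent for every positive faithful distribution on $\mathcal X$ if and only if*
$$\liminf_n\frac{\log\alpha_n}n\ge0\qquad\text{and}\qquad\alpha_n=o\big(\sqrt{n\log n}\big).$$
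*Moreover, for each such distribution, almost surely $[1/n,\sqrt n]\subset A_n$ for all large $n$.*

*Proof.* Sufficiency follows from Corollary 3, and the last statement from Theorem 3. For necessity, it suffices to show that $\lambda$ and $\kappa$ can each be arbitrarily small.

Let $g^*$ have the single arc $x_1\to x_2$. Then $\lambda$ is at most the mutual information of $x_1$ and $x_2$, which can be arbitrarily small.

Next let $p$ be a product of nonuniform distributions, so that $g^*$ is empty and $p$ is skewed. Put $\chi_i=\sum_k(r_i^2p(x_i=k))^{-1}-1$. The graph $g$ with the single arc $x_1\to x_2$ has $b(g)=\chi_1\chi_2$, which can be arbitrarily large. □

The last statement covers any data-dependent choice of ESS in $[1/n,\sqrt n]$.

We next consider Ueno's NIP-BIC, defined as $L_\alpha(g)-\frac12d(g)\log(\alpha+n)$. Let $A_n'$ be the analogue of $A_n$ for this score.

**Theorem 4.** *Let $\varepsilon>0$ and $a_n=\sqrt2\,\kappa\sqrt{n\log n}+U_n\sqrt n$. If $p$ is skewed, then almost surely, for all large $n$,*
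$$(0,\,a_n-\varepsilon\sqrt n]\ \subset\ A_n'\cap(0,n]\ \subset\ (0,\,a_n+\varepsilon\sqrt n].$$
*If $p$ is balanced, there is $\eta_0>0$ such that almost surely $(0,\eta_0n]\subset A_n'$ for all large $n$.*

*Proof.* For $\alpha\le n$, identity (8) holds with $T_\alpha(g)$ replaced by $\frac12d(g)\log n+O(1)$. The first estimate of Step 1 now excludes underfitted structures on all of $(0,\eta_0n]$.

For skewed $p$, Step 2 applies with $t\le\frac12$. In Step 3, $\ell$ is replaced by $\frac12\log n$, so $m_g/4$ becomes $m_g/2$ in (11). This replaces $\kappa$ by $\sqrt2\kappa$. The minimizing structures, and hence $U_n$, are unchanged.

For balanced $p$, Step 4 gives $\Delta(g)\le C(1+|Z|^2)-\frac12\log n<0$ for every overfitted $g$. □

Thus NIP-BIC removes the failure at small ESS entirely. For skewed distributions, it postpones the failure at large ESS by a factor of only $\sqrt2$.

The other remedy is to maximize $S_\alpha(g)$ over both $g$ and $\alpha\in(0,\infty)$ (Silander *et al.*, 2007; Steck, 2008). Because Theorem 2 is uniform in $\alpha$, we can analyze it without restricting the range of the search.

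**Theorem 5.** *Suppose $p\ne u$. With probability tending to one, the joint maximum is attained, and every maximizer $(\hat g,\hat\alpha)$ has $\hat g$ equivalent to $g^*$. Moreover, $\hat\alpha$ converges in probability to the unique solution $\alpha^*$ of*
$$\sum_i\Big[\psi\Big(\frac\alpha{q_i}\Big)-\psi\Big(\frac\alpha{r_iq_i}\Big)-\log r_i\Big]=\mathrm{KL}(u\|p),\tag{12}$$
*where $\psi=\Gamma'/\Gamma$ and the $q_i$ are those of $g^*$. This solution satisfies*
$$\frac{d^*}{2\,\mathrm{KL}(u\|p)}<\alpha^*<\frac{d^*}{\mathrm{KL}(u\|p)}.\tag{13}$$
*If $p=u$, joint maximization is not consistent.*

*Proof.* Let $p\ne u$. Since $Z$ is bounded in probability, it suffices to work on the event $|Z|\le M$ for an arbitrary fixed $M$. The definition of $T_\alpha$ gives
$$S_\alpha(g)+nH(\hat p)=-n\,\mathrm{KL}(\hat p\|\tilde p)-\alpha\,\mathrm{KL}(u\|\tilde p)-(n+\alpha)D_g(\tilde p)-T_\alpha(g).\tag{14}$$
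At $g=g^*$ and $\alpha=1$, this equals $-\frac12d^*\log n+O_M(1)$. For underfitted $g$, the inequality $S_\alpha(g)\le\Lambda(g)$ bounds it by $-nD_g(\hat p)\le-cn$ for all $\alpha$. Such structures are therefore excluded.

All other structures have $d(g)\ge d^*$. Put $\beta=nt^2+\alpha\tau^2=n\alpha/(n+\alpha)$. By Pinsker's inequality, the first two terms on the right of (14) sum to at most $-\frac12\beta\|\hat p-u\|_1^2\le-c\beta$. Corollary 1(i) then gives
$$S_\alpha(g)-S_1(g^*)\le-c\beta+\tfrac12d^*\log\beta+O_M(1).$$
The right side is below $-1$ unless $\beta$ lies in a fixed compact subset of $(0,\infty)$. Since $1/\beta=1/\alpha+1/n$, for large $n$ the maximum is attained, and all maximizers have $\alpha$ in a fixed compact interval $I\subset(0,\infty)$. By Corollary 4, $I\subset A_n$ with probability tending to one. This proves the claim about $\hat g$.

As $m\to\infty$, $\log\Gamma(m+a)-\log\Gamma(m)=a\log m+o(1)$ uniformly for bounded $a$. Hence, after subtracting a term independent of $\alpha$, $S_\alpha(g^*)$ converges uniformly on compact sets to
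$$\Psi(\alpha)=\sum_iq_i\Big[\log\Gamma\Big(\frac\alpha{q_i}\Big)-r_i\log\Gamma\Big(\frac\alpha{r_iq_i}\Big)\Big]+\alpha\sum_xu(x)\log p(x).$$
The equation $\Psi'=0$ is (12). The multiplication formula gives $r\psi'(ra)=\frac1r\sum_{l=0}^{r-1}\psi'(a+l/r)<\psi'(a)$, so $\Psi$ is strictly concave.

Integrate the standard bounds $\frac1{2x^2}<\psi'(x)-\frac1x<\frac1{x^2}$ from $\alpha/(r_iq_i)$ to $\alpha/q_i$, and sum over $i$. The left side of (12) then lies strictly between $d^*/(2\alpha)$ and $d^*/\alpha$. So $\Psi$ has a unique maximizer $\alpha^*$, which satisfies (13). Uniform convergence on $I\cup\{\alpha^*\}$ gives $\hat\alpha\to\alpha^*$.

Finally, let $p=u$, so that $g^*$ is empty. Take $h$ and $E_M$ from Step 5. All one-variable marginals of $h$ vanish. On $E_M$ we therefore have
$$\sup_\alpha S_\alpha(g^*)+nH_0\le\Lambda(g^*)+nH_0=n\sum_i\mathrm{KL}\big(\hat p(x_i)\|u(x_i)\big)\le C,$$
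with $C$ independent of $M$. At $\alpha=n$, on the other hand,
$$S_n(\bar g)+nH_0=2n\,\mathrm{KL}(\tilde p\|u)-T_n(\bar g)\ge cM^2-C.$$
For large $M$, the true structure thus loses on an event of positive limiting probability. □

The limit $\alpha^*$ maximizes the prior density at the true parameter, as is usual for empirical Bayes within one regular model (Petrone *et al.*, 2014). Steck (2008) heuristically derived the approximation $d^*/(\mathrm{KL}(p\|u)+\mathrm{KL}(u\|p))$. He and Ueno (2011) argued that skewed distributions call for a small ESS. Inequality (13) proves this for the maximizing ESS and determines it within a factor of two.

## 6 Numerical examples

All values in this section are evaluations of closed formulas; no simulation is involved.

Table 1 compares the expansions for one binary variable with counts $(n,0)$ and $\alpha=2$. The exact score is $-\log(n+1)$. The penalty in (3) is $\frac14\log(n+1)$, whereas the penalty in (7) stays bounded.

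Table 1: Approximations of log-BDeu with an empty cell

| $n$ | Exact | Formula (3) | Formula (7) |
|---|---|---|---|
| $10$ | −2.40 | −2.66 | −2.41 |
| $10^3$ | −6.91 | −8.25 | −6.92 |
| $10^6$ | −13.82 | −16.88 | −13.83 |

Table 2 concerns two independent binary variables with $p(x_i=1)=\theta\ne\frac12$. Here $\kappa=4\theta(1-\theta)/(\sqrt2(1-2\theta)^2)$ and $\mathrm{KL}(u\|p)=-\log(4\theta(1-\theta))$. The admissible range shrinks quickly as skewness grows.

Table 2: Upper thresholds, in units of $\sqrt{n\log n}$, and bounds on $\alpha^*$

| $\theta$ | BDeu | NIP-BIC | Bounds (13) |
|---|---|---|---|
| 0.7 | 3.71 | 5.25 | 5.7 to 11.5 |
| 0.9 | 0.40 | 0.56 | 0.98 to 1.96 |
| 0.99 | 0.029 | 0.041 | 0.31 to 0.62 |

The last example shows that positivity cannot be dropped from Theorem 3. Let $x_1$ be uniform on $\{1,2\}$. Given $x_1$, let the ternary variables $x_2,x_3$ be independent and uniform on $\{x_1,x_1+1\}$. This distribution is faithful to $g^*:x_2\leftarrow x_1\to x_3$.

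Let $g$ add the arc $x_2\to x_3$. This raises $e$ by 2, lowers $\zeta$ by $\frac13-\frac29=\frac19$, and cannot decrease $\Lambda$. By Corollary 2, almost surely
$$S_\alpha(g)-S_\alpha(g^*)\ge\Big(\frac\alpha9-1\Big)\log n+O(1).$$
BDeu is therefore inconsistent here for every fixed $\alpha>9$, including the common choice $\alpha=10$.

## 7 Conclusions

We obtained one expansion of log-BDeu, with explicit error, for all data and all ESS values. It shows that for positive faithful distributions, learning succeeds from an exponentially small ESS up to order $\sqrt{n\log n}$ in the skewed case, and for $\alpha=o(n)$ in the balanced case. The resulting conditions are necessary and sufficient whenever the true graph is not complete. NIP-BIC removes the lower limit but, in the skewed case, leaves the order of the upper limit unchanged. Maximization over the ESS is consistent except at the uniform distribution.

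The consistency results keep the number of variables and the distribution fixed. Theorem 2 needs neither restriction, so it may be useful for networks whose size grows with the sample. A full description of the successful ESS values under structural zeros is also left for future work.
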